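# When Do Update Timings Reveal a Sensor Failure? A Sharp Criterion for Independent Delays With Monotone Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates are generated periodically at rate $\lambda$ and reach a monitor after independent delays, each distributed as $Y$. A temporary sensor failure suppresses $k$ updates. The monitor sees only arrival times and must decide whether the failure occurred. We determine when this is possible for every delay density that is eventually nonincreasing. The answer depends on
$$R(t)=\int^t\frac{dx}{\mathbb E[\min(Y,x)^2]}.$$
If $R(\infty)=\infty$, the optimal probability of error tends to zero with the observation time. If $R(\infty)<\infty$, the arrival processes with and without the failure are mutually absolutely continuous, for every $\lambda$ and $k$. For bounded densities with a fixed bulk scale $\sigma$, we also determine the optimal advantage over guessing at time $t$. It equals $\min\{1,k\sqrt{R(t)/\lambda}\}$ up to constant factors, provided that $\lambda\sigma\ge1$, $t\ge4\sigma$, and the failure lies in $[0,\sigma]$. A weighted count of the arrivals attains this order.

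## I. Introduction

In goal-oriented communication, one transmission may serve several purposes. The content of a status update reduces the age of information (AoI) [1], while its arrival is evidence that the sender is working. Cosandal and Ulukus [2] studied these two goals for an intermittently failing sensor. They considered Poisson updates through an $M/M/1$ queue, and analyzed a detector based on the time since the last arrival.

Their work raises a more basic question: how much do the timings reveal about a failure when the detector may use all of them? With Poisson updates, some error is unavoidable, since a working sensor is silent for a duration $r$ with probability $e^{-\lambda r}$. With periodic updates, a failure leaves a permanent deficit in the number of packets. The only obstacle is then the network, because a missing packet may still be on its way.

We study this question for a network that delays packets independently and may reorder them. This model is standard both for AoI [3] and for heartbeat failure detectors [4]. Unlike the detectors in [4], ours cannot read sequence numbers. It uses timings alone, as in [2]. Inference from unlabeled data has also been studied for permuted sensor measurements [5] and for transactions passing through queues [6].

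The closest results come from probability theory, where our arrival process is called a *perturbed lattice*. Holroyd and Soo [7] showed that, for a bounded perturbation density with finite mean, the process does not tolerate the deletion of a point. Peres and Sly [8] treated symmetric $\alpha$-stable perturbations. They proved that deleting a point gives a singular law if $\alpha\ge1$ and an equivalent law if $\alpha<1$. Detection by linear statistics of small variance is a known technique [7], [9], and has a spectral theory [10]. The failure of linear statistics, however, does not rule out other detectors.

In this paper, we give a necessary and sufficient condition, over all detectors, for all eventually nonincreasing densities. We assume no moments and no regular variation. The condition has the same form as Shepp's recurrence test for symmetric random walks [11]. We also give matching bounds at finite observation times. To our knowledge, both results are new.

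Our converse uses an idea of Peres and Sly: relabel the points along a random path, and bound a second moment. The main new ingredient is the choice of path. It uses all delay scales at once, with a cap on its jumps that grows at a prescribed speed. This is what makes the converse match the weighted count for irregular tails.

## II. System Model

Update $i\in\mathbb Z$ is generated at time $i/\lambda$ and arrives at time $Z_i=i/\lambda+Y_i$. The delays $Y_i\ge0$ are iid with density $f$ and tail $\bar F(y)=\mathbb P(Y>y)$. The updates may come from one sensor or from several sensors taking turns.

A failure suppresses the updates in a set $K$ of $k$ nonnegative indices, where $1\le k<\infty$. There are two equally likely hypotheses:

- *No failure:* the arrival process is $\Pi=\sum_i\delta_{Z_i}$, with law $P$.
- *Failure:* the arrival process is $\Pi_K=\sum_{i\notin K}\delta_{Z_i}$, with law $P_K$.

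The monitor knows $\lambda$, $f$ and $K$. At time $t$ it has seen all arrival times in $(-\infty,t]$, but not their indices. Let $d_t$ be the total variation distance between the laws of two processes restricted to $(-\infty,t]$. The smallest probability of error is
$$E(t)=\tfrac12\big(1-d_t(\Pi,\Pi_K)\big).$$

For a scale $\sigma>0$, define
$$V(x)=\mathbb E[\min(Y,x)^2]=2\int_0^xy\bar F(y)\,dy,\qquad R(t)=\int_\sigma^t\frac{dx}{V(x)}.$$
The function $V$ is nondecreasing and $V(x)/x^2$ is nonincreasing. Whether $R(\infty)$ is finite does not depend on $\sigma$. We write $\wedge$ and $\vee$ for minimum and maximum.

## III. Analysis

We use one of the following two assumptions.

- **(A1)** $f$ is nonincreasing on $(a_0,\infty)$ for some $a_0$.
- **(A2)** For given $\sigma$ and $B$, the density $f$ is nonincreasing on $(\sigma,\infty)$, and
$$f\le B/\sigma,\qquad \mathbb P(Y\le\sigma)\ge1/B,\qquad \mathbb P(Y>3\sigma)\ge1/B.$$

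Every bounded density with unbounded support that satisfies (A1) also satisfies (A2) for some $\sigma$ and $B$.

**Theorem 1.** *Assume (A1), and fix any $\lambda>0$ and any $K$.*

1. *If $R(\infty)=\infty$, then $E(t)\to0$, and $P$ and $P_K$ are mutually singular.*
2. *If $R(\infty)<\infty$, then $P$ and $P_K$ are mutually absolutely continuous. In particular, $\inf_tE(t)>0$.*

**Theorem 2.** *Assume (A2). Suppose that $\lambda\sigma\ge1$, $t\ge4\sigma$, and the suppressed updates were scheduled in $[0,\sigma]$. Let $\Gamma=k^2R(t)/\lambda$. Then*
$$c\min\{1,\sqrt\Gamma\}\le1-2E(t)\le C\min\{1,\sqrt\Gamma\},\qquad E(t)\le C/\Gamma,$$
*where $c,C>0$ depend only on $B$.*

Multiplying all times by $\lambda$ replaces $\sigma$ by $\lambda\sigma$ and $R$ by $R/\lambda$. We therefore take $\lambda=1$ in Sections III-A to III-C. Then $Z_i$ has density $f_i(z)=f(z-i)$. The constants $c$ and $C$ depend only on $B$ and may change from line to line.

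### A. Failure Detection by a Weighted Count

This part does not use monotonicity.

**Lemma 1.** *Let $\sigma\ge1$, $K\subset[0,\sigma]$, $\mathbb P(Y\le\sigma)\ge1/B$ and $t\ge4\sigma$. Then*
$$E(t)\le\frac{C}{k^2R(t)},\qquad d_t(\Pi,\Pi_K)\ge c\min\{1,k\sqrt{R(t)}\}.$$

*Proof.* Consider the scales $h_j=2^j\sigma$ with $j\ge1$ and $2h_j\le t$. Put $w_j=h_j/V(h_j)$ and $W=\sum_jw_j$. The two monotonicity properties of $V$ give $W\ge R(t)/5$.

Let $g_j$ equal $1$ on $[-h_j,h_j]$, vanish outside $[-2h_j,2h_j]$, and be linear in between. The monitor adds up the weights
$$g=\frac1W\sum_jw_jg_j$$
of the arrivals. Note that $0\le g\le1$, and that $g=1$ on $[-2\sigma,2\sigma]$.

The difference $D_j(i)=|g_j(i+Y)-g_j(i)|$ is at most $(Y\wedge h_j)/h_j$. It is nonzero for at most $10h_j$ integers $i$. For $j\le l$, the Cauchy–Schwarz inequality therefore gives
$$\mathbb E\sum_iD_j(i)D_l(i)\le\frac{10\sqrt{V(h_j)V(h_l)}}{h_l}.$$
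Since $\operatorname{Var}g(Z_i)\le\mathbb E[(g(i+Y)-g(i))^2]$, we obtain
$$\sum_i\operatorname{Var}g(Z_i)\le\frac{10}{W^2}\sum_{j,l}\sqrt{w_jw_l}\,2^{-|j-l|/2}\le\frac{C}{R(t)}=:v.$$

Let $S=\sum_{i\notin K}g(Z_i)$ and $\xi=\sum_{i\in K}g(Z_i)$. The statistic equals $S$ under failure and $S+\xi$ otherwise, and $\mathbb E\xi\ge k/B$. A threshold halfway between the two means has error at most $4vB^2/k^2$, by Chebyshev's inequality. This proves the first bound.

For the second, take $m=\lceil B(6\sqrt v+16)/k\rceil$ independent copies $\xi_1,\dots,\xi_m$ of $\xi$. Since $\operatorname{Var}\xi\le\mathbb E\xi$, Chebyshev's inequality shows that the laws of $S$ and $S+\xi_1+\dots+\xi_m$ are at distance at least $1/2$. By the triangle inequality, this distance is at most $m$ times the distance between $S$ and $S+\xi$. Hence $d_t(\Pi,\Pi_K)\ge1/(2m)$. ∎

### B. Hiding One Update From Every Detector

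**Proposition 1.** *Let $a\ge1$ and $t\ge\sigma\ge1$. Suppose that $f$ is nonincreasing on $(a-1,\infty)$ and that $\bar F(a+\sigma)\ge\bar F(a)/B>0$. Define*
$$q(\ell)=\bar F(a+\ell),\qquad G(x)=\int_0^{x\wedge t}\ell q(\ell)\,d\ell,\qquad\rho=\int_\sigma^{3t}\frac{dx}{G(x)}.$$
*Let $U\ge0$ be independent of the delays, with density $\alpha\le B/\sigma$. Then, for every finite $K$,*
$$d_t(\Pi_K+\delta_U,\Pi_K)\le C\big(\sqrt\rho+|K|/\sigma\big).$$

The idea is to attribute the extra arrival $U$ to a packet that is still in transit. That packet's own, later arrival then becomes the extra one. We repeat this until the extra arrival lies beyond $t$. The observation is unchanged, and we show that the law of the delays hardly changes.

We may assume that $\rho$ is smaller than a suitable constant, since otherwise the claim is trivial. Let $\mu$ be the measure on $(0,t]$ with $\mu([\ell,t])=q(\ell)$. Then
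$$2G(x)=\int(y\wedge x)^2\mu(dy).\tag{1}$$
Thus $G(x)/x^2$ is nonincreasing. Together with $q(0)\le Bq(\sigma)$, this gives
$$\frac{\sigma}{G(\sigma)}\le C\rho,\qquad\frac{G(h)}{h^2}\le\frac{BG(\sigma)}{\sigma^2}\quad(0<h\le\sigma).\tag{2}$$

*a) The random path.* The *offset* of packet $i$ at position $u$ is $m=\lceil u-a\rceil-i$. For $\ell=v-u>0$, put
$$\kappa_i(u,v)=\big[q(m+\ell)-q(m+\ell+1)\big]\mathbf 1\{m\ge0\}.$$
If $m\ge0$, then $a-1<u-i<v-i\le a+m+\ell$. Monotonicity of $f$ and a telescoping sum give
$$\kappa_i(u,v)\le f_i(v)\wedge f_i(u),\qquad\sum_i\kappa_i(u,v)=q(v-u).\tag{3}$$

Define a Markov jump process with an auxiliary clock $x\in[\sigma,\infty)$. Its initial position has density $\alpha$. At clock $x$, it jumps from $u$ into $dv$, with mark $i$, at rate
$$b(x)\,\kappa_i(u,v)\,\mathbf 1\{0<v-u\le x\wedge t\}\,dv,\qquad b(x)=\frac7{G(x)}.$$
It stops as soon as its position exceeds $t$.

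By (3), the unstopped position has independent increments. Let $M_{s,x}$ be the law of its increment between clocks $s$ and $x$, and let $M^\circ_{s,x}$ be the restriction of this law to $[0,t]$. The dynamics do not depend on $x$ once $x\ge t$.

We first reduce to a bounded clock range. Let $X$ be the increment over a clock interval of length $nt$ that lies beyond $t$. Since $1-e^{-w}\ge w/2$ on $[0,1]$,
$$\mathbb P(X\le t)\le e\,\mathbb E e^{-X/t}\le e^{1-7n/2}.$$
In particular, the process stops almost surely. Let $\zeta_n$ be the law of $X$ restricted to $[0,t]$, with $\zeta_0=\delta_0$. The masses of the $\zeta_n$ sum to at most $2$. Separating the increment over $[s+t,s+(n+1)t]$ gives
$$M^\circ_{s,x}\le\zeta_n*M_{s,x-nt},\qquad s+(n+1)t\le x\le s+(n+2)t.\tag{4}$$
It follows that, from any state, the expected remaining clock time is at most $4t$. Likewise, the expected integral of $b$ along the whole path is at most $14\rho$.

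*b) Repeated marks are rare.* Call a path *good* if its marks are distinct and lie outside $K$. We show that
$$\beta:=\mathbb P(\text{the path is not good})\le C\big(\rho+|K|/\sigma\big).\tag{5}$$

Fix a packet $i$ whose offset is $m$ at clock $x$. We claim that the expected number of later jumps marked $i$ is at most
$$C\Big(\frac1{x\wedge t}+\frac1{\sigma\vee m}\Big).\tag{6}$$
At a later clock $x'$, let $m'\ge m$ be its offset, and write $\bar x=x'\wedge t$.

If $m'\ge\bar x$, the rate of mark $i$ is at most
$$b(x')\,\bar xf(a+\bar x)\le2b(x')\,q(\bar x/2)\le C/\bar x^2.$$
The expected integral of this rate is at most $C/(x\wedge t)$.

If $0\le m'<\bar x$, the rate is at most $b(x')q(m')$. Divide these offsets into the group $[0,\sigma)$, with $h=\sigma$, and the groups $[h/2,h)$, with $h=2\sigma,4\sigma,\dots$. Within a group, $q(m')\le Bq(h/2)$, and all jumps of length at most $h/2$ are allowed.

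The total length of such short jumps taken from one group is at most $3h$. This length accumulates at rate $b(x')G(h/2)$. The expected integral of $b$ over the time spent in the group is therefore at most $3h/G(h/2)$. Since $G(h/2)\ge h^2q(h/2)/8$, the group contributes at most $24B/h$. Only groups with $h>m$ are visited. Summing over them proves (6).

By (6), the probability of a mark in $K$ is at most $C|K|/\sigma$.

After a jump of length $\ell$ whose mark had offset $m$, that mark has offset at least $\lfloor m+\ell\rfloor$. The rate of jumps whose mark is later repeated is thus at most
$$Cb(x)\left[\frac1{x\wedge t}\int_0^{x\wedge t}q(\ell)\,d\ell+\sum_{m\ge0}\int_0^\infty\frac{q(m+\ell)-q(m+\ell+1)}{\lfloor m+\ell\rfloor+1}\,d\ell\right].$$
The first term in the brackets is at most $1$. The second equals $\int_0^\infty[q(w)-q(w+1)]\,dw\le1$. Integrating along the path proves (5).

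*c) Relabeling.* Let $p(\mathbf i;u_0,\dots,u_n)$ be the joint density of the marks $\mathbf i=(i_1,\dots,i_n)$ and the positions of the stopped path. The positions increase, and only $u_n$ exceeds $t$. Summing over $n\ge0$ and over good $\mathbf i$, define
$$L=\sum_{\mathbf i}\frac{p(\mathbf i;U,Z_{i_1},\dots,Z_{i_n})}{\alpha(U)\prod_lf_{i_l}(Z_{i_l})},\qquad L'=\sum_{\mathbf i}\frac{\int p(\mathbf i;Z_{i_1},\dots,Z_{i_n},u_n)\,du_n}{\prod_lf_{i_l}(Z_{i_l})}.$$
In $L$, each marked packet arrives at the end of its jump. In $L'$, it arrives at the start. By (3), the denominators are positive wherever the numerators are.

Let $\Phi$ be a function of the arrivals in $(-\infty,t]$, with values in $[0,1]$. Then
$$\mathbb E[L\,\Phi(\Pi_K+\delta_U)]=\mathbb E[L'\,\Phi(\Pi_K)],$$
because both sides equal
$$\sum_{\mathbf i}\int p(\mathbf i;\mathbf u)\,\mathbb E\,\Phi\Big(\Pi_{K\cup\mathbf i}+\sum_{l<n}\delta_{u_l}\Big)\,d\mathbf u.$$
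Moreover, $\mathbb EL=\mathbb EL'=1-\beta$ and $\mathbb E[L\mid U]\le1$. Hence
$$d_t(\Pi_K+\delta_U,\Pi_K)\le\mathbb E|L-1|+\mathbb E|L'-1|\le2\beta+\sqrt{\mathbb E\operatorname{Var}(L\mid U)}+\sqrt{\operatorname{Var}L'}.\tag{7}$$

*d) Second moments.* Let $\chi_y$ be the indicator of $[0,y]$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Define the function $A_{s,y}$ and the measure $N_s$ by
$$A_{s,y}=\int_s^\infty b(x)\,M^\circ_{s,x}*\chi_{y\wedge x}\,dx,\qquad N_s=\int_s^\infty b(x)\sqrt{G(x)}\,M^\circ_{s,x}\,dx.$$
In step e) we prove that, for some $\eta\le C\rho$ and all $s\ge\sigma$,
$$\int\|A_{s,y}\|^2\mu(dy)\le\eta,\qquad\int\|N_s*\chi_{y\wedge s}\|^2\mu(dy)\le\eta\,G(s),\qquad\|N_\sigma*\alpha\|^2\le\eta.\tag{8}$$

Expand $L^2$ and $L'^2$ as sums over pairs of good paths. Pairs with no common mark contribute at most $\mathbb E[\mathbb E[L\mid U]^2]$ and $(\mathbb EL')^2$, respectively. It therefore suffices to bound the pairs with $r\ge1$ common marks.

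A common mark $i$ forces both paths through the point $Z_i$. Since the paths increase, common marks occur in the same order in both. After taking expectations, the weight of a pair is the product of the two path densities. Each common point is integrated once, with an extra factor $1/f_i$.

Suppose that the two jumps with a common mark have lengths $\ell,\ell'\le t$. By (3), summing over that mark gives
$$\sum_i\frac{\kappa_i\kappa_i'}{f_i}\le q(\ell)\wedge q(\ell')=\int\chi_y(\ell)\chi_y(\ell')\,\mu(dy).\tag{9}$$
This holds whether the jumps share their start or their end.

We now drop all restrictions on the other marks, which can only increase the sum. Between consecutive common jumps, each path then contributes at most its increment law $M^\circ$. After the last common jump, its remaining mass is at most one.

For $L$, both paths start at $U$, and they coincide again at the end of each common jump. Suppose that they coincide with clocks $s$ and $s'$. By (9), the total weight up to and including the next common jump is at most
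$$\int\langle A_{s,y},A_{s',y}\rangle\,\mu(dy)\le\eta.$$
Thus $\mathbb E\operatorname{Var}(L\mid U)\le\sum_{r\ge1}\eta^r$.

For $L'$, the paths coincide at the start of each common jump. Consider such a jump at clocks $s$ and $s'$. We claim that its weight, without the factor $b(s)b(s')$, together with all continuations having exactly $j$ more common jumps, is at most
$$2\eta^j\sqrt{G(s)G(s')}.$$
For $j=0$, (9) bounds the weight by $\int(y\wedge s)(y\wedge s')\mu(dy)$, and (1) proves the claim. If the claim holds for $j$, then the weight for $j+1$ is at most
$$2\eta^j\int\langle N_s*\chi_{y\wedge s},\,N_{s'}*\chi_{y\wedge s'}\rangle\,\mu(dy)\le2\eta^{j+1}\sqrt{G(s)G(s')}.$$
Before the first common jump, the paths start independently from $\alpha$. Hence
$$\operatorname{Var}L'\le2\|N_\sigma*\alpha\|^2\sum_{j\ge0}\eta^j.$$

For small $\rho$, both variances are at most $C\rho$. The proposition then follows from (5) and (7).

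*e) Proof of (8).* The quantities in (8) do not depend on $s$ once $s\ge t$, so we assume $s\le t$. By (4) and Young's inequality, we may replace $M^\circ$ by $M$ and restrict the clock to $[s,s+2t]\subset[\sigma,3t]$. This costs a factor of at most $2$ in each norm.

We use Plancherel's identity. By symmetry, it suffices to consider frequencies $\omega=1/h>0$, for which $|d\omega|=dh/h^2$. The Fourier transform of $M_{s,x}$ is
$$\varphi_x=\exp\Big(-\int_s^xb(z)\psi_z\,dz\Big),\qquad\psi_x=\int_0^{x\wedge t}q(\ell)\big(1-e^{\mathrm i\ell/h}\big)d\ell.$$
Writing $w=(y\wedge x)/h$, we have
$$\psi_x=h\int\big[(w-\sin w)-\mathrm i(1-\cos w)\big]\mu(dy).$$
Both $w-\sin w$ and $1-\cos w$ are nonnegative, and their sum is at least $c(w^2\wedge w)$. Therefore
$$|\psi_x|\ge c\Lambda_x,\qquad\Lambda_x:=\int_0^{x\wedge t}q(\ell)\Big(1\wedge\frac\ell h\Big)d\ell.$$

Put $\bar h=h\vee\sigma$ and $z=s\vee h$. For $x\ge z$, we have $\Lambda_x\ge G(\bar h)/\bar h$ and $|\partial_x\psi_x|\le2\,\partial_x\Lambda_x$. Also, $w-\sin w\ge w/7$ for $w\ge1$. Keeping only $y\ge x$ in the integral gives $\operatorname{Re}\psi_x\ge G'(x)/7$. Our choice $b=7/G$ now yields
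$$|\varphi_x|\le G(z)/G(x),\qquad x\ge z.$$

Let $\theta\in\{0,\frac12\}$ and $z\le z'\le s+2t$. Using $b\varphi_x=-\partial_x\varphi_x/\psi_x$ and integrating by parts, we get
$$\Big|\int_{z'}^{s+2t}b\,G^\theta\varphi_x\,dx\Big|\le C\,G(z)^\theta\,\frac{\bar h}{G(\bar h)}.\tag{10}$$
Indeed, each of the three resulting terms is at most $CG(z)^\theta/\Lambda_z$:

- For the boundary terms, use $G^\theta|\varphi_x|\le G(z)^\theta$.
- For the derivative of $G^\theta$, use $\int_z^\infty G(z)G^{-1}d(G^\theta)\le G(z)^\theta$.
- For the derivative of $1/\psi_x$, use the first bound and $\int_z^\infty\Lambda_x^{-2}\,d\Lambda_x\le1/\Lambda_z$.

The range in (10) is nonempty only if $h\le3t$.

We need two more estimates. First, (2) gives
$$\int_0^{3t}G(h)\frac{\bar h^2}{G(\bar h)^2}\frac{dh}{h^2}\le\rho+\frac{B\sigma}{G(\sigma)}\le C\rho.\tag{11}$$
Second, the kernel $1/(h\vee x)$ is the sum of Hardy's averaging operator and its adjoint. It has norm at most $4$ on $L^2(0,\infty)$, so
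$$H(h):=\int_\sigma^{3t}\frac{dx}{(h\vee x)\sqrt{G(x)}}\quad\text{satisfies}\quad\int_0^\infty H(h)^2\,dh\le16\rho.\tag{12}$$
We will also use $|\hat\chi_y|\le y\wedge2h$.

For the first bound in (8), split the integral defining $\hat A_{s,y}$ at $x=h\vee y$.

- On $x>h\vee y$, the factor $\hat\chi_{y\wedge x}=\hat\chi_y$ does not depend on $x$, and $\int|\hat\chi_y|^2\mu(dy)\le8G(h)$. By (10) with $\theta=0$ and by (11), this part contributes at most $C\rho$.
- On $x\le h\vee y$, consider the $L^2(\mu)$ norm of $\hat\chi_{y\wedge x}\mathbf 1\{x\le h\vee y\}$. By (1), it is at most $\sqrt{2G(x)}$ when $x\le h$, and at most $2(h/x)\sqrt{2G(x)}$ when $x>h$. By Minkowski's inequality, this part has $L^2(\mu)$ norm at most $ChH(h)$. By (12), it contributes at most $C\rho$.

For the other two bounds, split at $x=h$ and use (10) with $\theta=\frac12$:
$$|\hat N_s|\le7hH(h)\,\mathbf 1\{h>s\}+C\sqrt{G(s\vee h)}\,\frac{\bar h}{G(\bar h)}\,\mathbf 1\{h\le3t\}.\tag{13}$$
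We have $\int|\hat\chi_{y\wedge s}|^2\mu(dy)\le8G(s\wedge h)$ and $G(s\wedge h)G(s\vee h)=G(s)G(h)$. The second bound in (8) now follows from (11)–(13).

Finally, take $s=\sigma$. On $h\ge\sigma$, use $|\hat\alpha|\le1$, (12) and (13) to get a contribution of at most $C\rho$. On $h<\sigma$, we have $|\hat N_\sigma|^2\le C\sigma^2/G(\sigma)$. Since $\|\alpha\|^2\le B/\sigma$, this range contributes at most $C\sigma/G(\sigma)\le C\rho$. This proves (8), and with it Proposition 1. ∎

### C. The Optimal Error Rate

*Proof of Theorem 2.* By Lemma 1, it remains to bound $d_t(\Pi,\Pi_K)$ from above. We apply Proposition 1 with $a=2\sigma$, whose hypotheses follow from (A2). For $\sigma\le x\le t$,
$$G(x)\ge\frac{\sigma^2}{2B}+\frac{V(x+2\sigma)-V(3\sigma)}6\ge\frac{V(x)}{18B},$$
where we used $V(3\sigma)\le9\sigma^2$. Since $R(t)\ge t/(2V(t))$, it follows that $\rho\le CR(t)$. We also have $R(t)\ge1/(4\sigma)$.

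Restore the $k$ suppressed updates one at a time. Each is an independent nonnegative point with density at most $B/\sigma$. The triangle inequality gives
$$d_t(\Pi,\Pi_K)\le Ck\big(\sqrt{R(t)}+k/\sigma\big)\le C\big(\sqrt\Gamma+\Gamma\big).$$
As $d_t\le1$, the theorem follows. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 1 with $\sigma$ large and $B=2$.

Suppose now that $R(\infty)<\infty$. Then $x\bar F(x)$ is unbounded, since otherwise $V(x)=O(x)$. In particular, $\mathbb EY=\infty$, and $f>0$ on $(a_0,\infty)$. We proceed in three steps.

*a) $P_K\ll P$.* There are arbitrarily large $a$ such that $x\bar F(x)\le2a\bar F(2a)$ for all $x\le2a$. For such $a$,
$$\bar F(2a)\ge\bar F(a)/2,\qquad V(2a)\le8a^2\bar F(2a).$$
Apply Proposition 1 with $\sigma=a$, $B=2$, and $U$ uniform on $[a,2a]$. For $a\le x\le t$,
$$G(x)\ge\frac{a^2\bar F(2a)}2+\frac{V(a+x)-V(2a)}4\ge\frac{V(x)}{16}.$$
Thus $\rho\le80\int_a^\infty dx/V(x)$ for every $t\ge2a$. As $t\to\infty$, $d_t$ increases to the total variation distance on the whole line. That distance between $\Pi_K+\delta_U$ and $\Pi_K$ therefore tends to zero along our values of $a$.

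Fix $j\in K$, and let $\mathcal N$ be a null set of $P_{K\setminus\{j\}}$. For large $a$, we have $f_j>0$ on $[a,2a]$. Then $\mathcal N$ is also null for $\Pi_K+\delta_U$. Letting $a\to\infty$ gives $P_K(\mathcal N)=0$. Induction on $k$ gives $P_K\ll P$.

*b) The null sets of $P_K$ depend only on $|K|$.* It suffices to compare $K=K_0\cup\{j'\}$ with $K'=K_0\cup\{j\}$, for distinct integers $j,j'\notin K_0$. For $l\notin K\cup K'$, let
$$\mathcal E_l=\{Z_j>l+a_0,\ Z_l>j'+a_0\}.$$
Since $\mathbb EY=\infty$, the second Borel–Cantelli lemma shows that $Z_l>j'+a_0$ for infinitely many negative $l$. Hence some $\mathcal E_l$ occurs almost surely.

On $\mathcal E_l$, the law of $(Z_j,Z_l)$ is absolutely continuous with respect to the law of $(Z_l,Z_{j'})$. All other arrivals are common to $\Pi_K$ and $\Pi_{K'}$ and are independent of these pairs. Taking the union over $l$ gives $P_K\ll P_{K'}$. The reverse follows by symmetry.

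*c) $P\ll P_K$.* Let $P^{\rm ac}$ be the absolutely continuous part of $P$ with respect to $P_K$. It is nonzero by a). The unit time shift preserves $P$, and by b) it preserves the null sets of $P_K$. It therefore preserves $P^{\rm ac}$. The law $P$ is ergodic, being a factor of an iid sequence. Hence $P^{\rm ac}$ is a positive multiple of $P$. ∎

The same proof of Theorem 1 applies to symmetric real-valued $Y$. One uses $|Y|$ in $V$ and in Lemma 1, and the right tail in Proposition 1. It thus includes the dichotomy between singularity and equivalence proved in [8] for stable laws.

Assumption (A1) cannot simply be removed. Let $\lambda=1$, and let $f$ be the indicator of
$$\bigcup_{j\ge1}\big(4^j+2^{-j},\ 4^j+2^{1-j}\big).$$
Then $\bar F(x)$ is of order $x^{-1/2}$, so $R(\infty)<\infty$. However, the fractional part of an arrival time reveals its delay, and hence its index. The failure is detected with vanishing error.

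### D. Age of Information

The AoI is $\Delta(t)=t-\max\{i/\lambda:Z_i\le t\}$. In the absence of failures, independence of the delays gives
$$\mathbb P(\Delta(t)>x)=\prod_{i:\ t-x\le i/\lambda\le t}\bar F(t-i/\lambda).\tag{14}$$
This decays exponentially in $x$ for every delay distribution. The average AoI is therefore finite on both sides of the dichotomy.

In fact, two networks can have almost the same AoI and lie on opposite sides. Let $f$ satisfy (A1) and have finite mean. Then $V(x)\le x\,\mathbb EY$, so $E(t)\to0$. Now take
$$f_\epsilon(y)=(1-\epsilon)f(y)+\tfrac\epsilon2(1+y)^{-3/2}.$$
For $\epsilon\le1/2$, the tail of $f_\epsilon$ is at most $3/4$ beyond the median of $f$. By (14) and dominated convergence, the average AoI under $f_\epsilon$ tends to that under $f$ as $\epsilon\to0$. Yet Theorem 1 shows that, for each $\epsilon>0$, no detector has vanishing error.

## IV. Numerical Results

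In this section we evaluate the formulas for specific tails; no simulation is involved. Fix a density satisfying (A2), and let $t^*$ be the earliest time at which $E(t)\le1/4$. By Theorem 2, when $t^*$ is finite and $\gamma=\lambda/k^2$ is large, $R(t^*)$ is of order $\gamma$. This regime describes one sensor among many missing a few updates. The orders of growth are as follows.

| Delay tail | $R(t)$ | Detection time $t^*$ |
|---|---|---|
| finite variance | $t$ | $\gamma$ |
| $\bar F(x)\asymp x^{-2}$ | $t/\log t$ | $\gamma\log\gamma$ |
| $\bar F(x)\asymp x^{-p}$, $1<p<2$ | $t^{p-1}$ | $\gamma^{1/(p-1)}$ |
| $\bar F(x)\asymp x^{-1}$ | $\log t$ | $e^{\Theta(\gamma)}$ |
| $\bar F(x)\asymp x^{-p}$, $0<p<1$ | bounded | infinite for large $\gamma$ |

For example, take $\bar F(x)=\min\{1,x^{-p}\}$ and $\sigma=2$, and increase $t$ from $10^2$ to $10^6$. Then $R$ grows from about $5.3$ to $502$ for $p=3/2$, and from $2.1$ to $6.7$ for $p=1$. For $p=1/2$, it grows only from $0.94$ to $1.08$.

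The exact boundary is not determined by the tail exponent or by finiteness of the mean. If (A1) holds and $\bar F(x)\asymp(\log x)^\nu/x$ with $\nu\ge0$, then $V(x)\asymp x(\log x)^\nu$. The error vanishes if and only if $\nu\le1$, although all these delays have infinite mean.

Finally, a single sensor that fails for a duration $r\le\sigma$ loses about $\lambda r$ updates. For $\lambda r\ge1$, this gives $\Gamma\asymp\lambda r^2R(t)$. A higher update rate thus helps detection, as was found for the queue in [2]. When $R(\infty)<\infty$, however, no finite rate makes the error vanish with time.

## V. Conclusion and Discussion

We considered periodic updates with independent delays, observed only through their timings. For eventually nonincreasing delay densities, a temporary failure can be detected with vanishing error exactly when $\int^\infty dx/\mathbb E[\min(Y,x)^2]$ diverges. Under (A2), the same integral determines the optimal advantage at finite times up to constants, and a weighted count attains it.

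Our results concern a single failure, tested after it occurs, in a network without losses. Recurring failures, as in [2], add their own fluctuations to the packet count and need a separate analysis. The sharp constants in Theorem 2 remain open. So does a criterion for densities that are not eventually monotone, which by the example in Section III-C cannot depend on the order of the tail alone.
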